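# An Approximation Scheme for Placing Many Batteries in Bounded-Detour Power Grids with Local Reserves and a Fixed Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study where to install $k$ batteries in a lossless DC power grid so as to maximize the saving from load shifting, when the generation price varies over time but not across buses. We give a deterministic polynomial-time approximation scheme in which $k$ is part of the input. It assumes a fixed number of periods, bounded degrees, comparable angle limits, and a reserve at every bus proportional to its line capacity. It also requires, for each block of the grid, a drawing in the plane in which hop distance and straight-line distance agree up to a constant factor. Trees, weakly-cyclic graphs and lattices have such drawings, and lines may cross. The scheme never exceeds the battery budget or a physical limit, and it does not need submodularity. Unless P = NP, it cannot be made fully polynomial. We also show that small separators cannot replace the drawing. With two periods, the problem is NP-hard to approximate within some constant factor on networks whose subgraphs all have square-root separators.

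## I. Introduction

Batteries lower the cost of running a power system by moving energy from cheap periods to expensive ones. How much they can move depends on the lines around them and on the other batteries. A planner with a limited number of installations therefore faces a combinatorial problem in which all sites are coupled through Kirchhoff's laws.

Much of the existing theory treats storage as divisible. Thrampoulidis et al. [2] identified generator buses that never need storage. Tang and Low [3] described optimal allocations on radial feeders, and Bose and Bitar [4] computed the marginal value of small amounts of storage. Other studies choose sites by simulation-based heuristics [5].

Guarantees for indivisible sites are scarce. Qin et al. [6] obtained a $(1-1/e)$-approximation for instances whose value function is verified to be submodular. The general method of Bienstock and Muñoz [7] gives arbitrary accuracy, up to a feasibility tolerance, on networks of bounded treewidth. Its size is exponential in the treewidth, which is of order $\sqrt n$ for a mesh with $n$ buses. The closest work is that of Sun, Wei and Yi [1], whose model we adopt. They related the value of one battery to the weighted degree of its bus and gave an exact algorithm for weakly-cyclic grids with identical lines and limited transmission. They left general topologies and interacting batteries open.

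This paper addresses two questions. Can many batteries be placed almost optimally in a meshed grid in polynomial time? Which feature of the topology makes this possible?

The usual approach to such problems deletes a few edges and solves the small pieces separately [8], [9]. Kirchhoff's voltage law obstructs it. Each piece develops an angle drop that can be proportional to its diameter, and the drops must cancel around every cycle when the pieces are reconnected.

The contributions are the following.

- We give a polynomial-time approximation scheme (PTAS) for any number of batteries (Theorem 1). It assumes a fixed horizon, bounded local parameters and bounded detour within each block. To our knowledge, it is the first such scheme for a class of meshed grids of unbounded treewidth.
- Under the same assumptions, we give a PTAS for the total cost when prices also vary across buses, provided all prices lie within a constant factor of each other (Theorem 2).
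- We show that, unless P = NP, the saving has no fully polynomial scheme under these assumptions (Theorem 3). It has no PTAS at all if bounded detour is replaced by square-root separators (Theorem 4).

Several tools are borrowed. The shifted quadtree is Arora's [10], the layering of blocks follows Baker [9], and the partition of unity is of Whitney's type [11]. Digit expansions are used for treewidth methods in [7], and the logarithmic cutoff is a standard device in analysis. The hardness proof combines the two-well rigidity theorem of Ball and James [12] with a one-dimensional linkage in the spirit of Saxe [14].

We write $|\cdot|$ for the maximum norm of a vector, and all distances in the plane use this norm. For weights $a_i$ we write $a(S)=\sum_{i\in S}a_i$.

Section II gives the model and the main theorem. Section III develops the structural results, and Section IV presents the algorithm. Section V gives the lower bounds, and Section VI concludes. Most proofs are in the appendix.

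## II. Model

### A. DC Power Flow

Let $G=(N,E)$ be a connected simple graph with $n\ge2$ buses, operated over $T\ge2$ periods. Line $ij$ has susceptance $w_{ij}>0$ and capacity $f_{ij}>0$. Its *angle limit* is $\ell_{ij}=f_{ij}/w_{ij}$. The weighted degree of bus $i$ is $F_i=\sum_jf_{ij}$.

Bus $i$ has demand $d_i$, generation capacity $\tilde g_i$, generation $g_i$, battery discharge $u_i$ and phase angle $\theta_i$. All are vectors in $\mathbb R^T$. They satisfy
$$g_i+u_i-d_i=(B\theta)_i:=\sum_jw_{ij}(\theta_i-\theta_j).$$
The limits $0\le g_i\le\tilde g_i$ say that $(B\theta)_i-u_i$ lies in the box
$$Q_i=\prod_{t=1}^T[-d_{it},\ \tilde g_{it}-d_{it}].$$

### B. Battery Dynamics

A battery at bus $i$ has a power rating $\bar u_i$ and an energy rating $\bar e_i$ in $[0,\infty]$. Let $U_i$ be the set of $u\in\mathbb R^T$ with $|u|\le\bar u_i$ that admit a state of charge
$$e_{t+1}=e_t-u_t,\qquad e_{T+1}=e_1,\qquad 0\le e_t\le\bar e_i .$$
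Infinite ratings give the battery of [1]. The set $U_i$ is convex and contains $0$. It is also symmetric, as one sees by replacing $e_t$ with $\max_se_s-e_t$.

### C. Placement of $k$ Batteries

**Definition 1 (Plan).** For $0<\alpha\le1$, an *$\alpha$-plan* is a pair $(\theta,u)$ satisfying
$$|\theta_i-\theta_j|\le\alpha\ell_{ij},\qquad u_i\in U_i,\qquad (B\theta)_i-u_i\in\alpha Q_i$$
on every line and at every bus. A *plan* is a $1$-plan. Its *batteries* are the buses with $u_i\ne0$.

As in [1], all buses share one price vector $c\in\mathbb R^T_{>0}$. The total cost is $\sum_ic\cdot d_i-\sum_ic\cdot u_i$, so the *saving* of a plan is $\sum_ic\cdot u_i$. Given $1\le k\le n$, let $\mathrm{OPT}$ be the largest saving of a plan with at most $k$ batteries. All finite input data are rational.

### D. Grids with Bounded Detour

Fix an integer $\Lambda\ge2$.

**Assumption 1 (Bounded local parameters).** Every bus has degree at most $\Lambda$. After a choice of angle unit, $1\le\ell_{ij}\le\Lambda$ on every line. For all $i$ and $t$,
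$$\min\{d_{it},\ \tilde g_{it}-d_{it}\}\ge F_i/\Lambda .$$

For degrees at most $\Lambda$, the last condition follows from Assumptions 3 and 4 of [1]. Line capacities may differ by arbitrary factors, and demands and generation capacities have no upper bound.

A *block* is a bridge or a maximal 2-connected subgraph. Blocks meet in a tree pattern. Angles may therefore be chosen separately on each block and then matched by adding constants.

**Assumption 2 (Bounded detour).** For each block, the input includes positions $x_i\in\mathbb R^2$ of its buses such that
$$|x_i-x_j|\le\operatorname{dist}_G(i,j)\le\Lambda|x_i-x_j|$$
for all buses $i,j$ of the block. Here $\operatorname{dist}_G$ counts lines.

Different blocks may be drawn independently, and lines may cross. A rectangular lattice satisfies the assumption with $\Lambda=2$. So does a ring spaced evenly around a square, and hence so does every tree and every weakly-cyclic graph. The assumption is preserved when such grids are joined at single buses in a tree pattern.

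**Theorem 1.** *Fix $T$, $\Lambda$ and $\varepsilon>0$. Under Assumptions 1 and 2, a deterministic polynomial-time algorithm finds a plan with at most $k$ batteries and saving at least $(1-\varepsilon)\mathrm{OPT}$. The number $k$ is part of the input.*

The error is relative to the saving. This matters because the saving can be a vanishing fraction of the total cost [1, Theorem 8].

## III. Theoretical Analysis

Assumptions 1 and 2 hold in this section and the next. We fix a rational $\varepsilon\in(0,1/10]$ and prove the guarantee $1-5\varepsilon$, which suffices. Constants in $O(\cdot)$ may depend on $T$, $\Lambda$ and $\varepsilon$. Put
$$\alpha=1-\frac\varepsilon2,\quad \alpha'=1-\frac\varepsilon4,\quad \lambda=\frac{\varepsilon}{4\Lambda},\quad K_0=10^4,\quad \eta=\frac{\lambda}{K_0},\quad \gamma=\frac{\eta}{\Lambda^2+1}.$$

Assumption 1 gives $\sum_jw_{ij}\le F_i$ and $[-F_i,F_i]^T\subseteq\Lambda Q_i$. In particular, $(B\theta)_i\in\Lambda Q_i$ in every plan. We also use the following consequence repeatedly.

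**Perturbation rule.** If every angle difference on the lines at $i$ changes by at most $s$, then $(B\theta)_i$ changes by a vector in $\Lambda sQ_i$.

### A. Stand-Alone Values

Let
$$a_i=\max\{c\cdot u:\ u\in U_i,\ -u\in Q_i\}$$
be the saving of a battery that uses no line. Let $A$ be the sum of the $k$ largest $a_i$, and let $K=T\Lambda$.

**Lemma 1.** *We have $A\le\mathrm{OPT}\le(1+\Lambda)A$. Every optimal plan satisfies $|c\cdot u_i|\le Ka_i$ at every bus.*

We may thus assume $A>0$. From now on we add the constraint $|c\cdot u|\le Ka_i$ to $U_i$. This does not change $\mathrm{OPT}$, and $U_i$ remains convex and contains $0$.

### B. Spare Batteries and Shallow Block Trees

Choose a root bus. The *top* of a block is its bus nearest the root. Every bus other than the root is a non-top bus of exactly one block, its *parent block*.

The root has depth $0$. A block, and each of its non-top buses, has depth one more than the top of that block. For an integer $D$ and an offset $o\in\{0,\dots,D-1\}$, let $G_o$ be obtained by deleting the lines of all blocks whose depth is congruent to $o$ modulo $D$. We keep the original $F_i$ and $Q_i$. A plan of $G_o$ extends to $G$ with zero flow on the deleted lines.

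**Lemma 2.** *There are explicit constants $D$ and $0<\delta\le\varepsilon/K$, depending only on $T,\Lambda,\varepsilon$, with the following property. For some $o$, the grid $G_o$ has an $\alpha$-plan with at most $k-\lfloor\delta k\rfloor$ batteries and saving at least $(1-3\varepsilon)\mathrm{OPT}$.*

We call this the *reference plan*. Its unused batteries will be spent in regions where the algorithm knows the angles only roughly.

We now work in $G_o$. Root each component at its bus of least depth. Give that root a *trivial* parent block, which contains only the root and has no top. The *ancestors* of a bus are the bus itself, the top of its parent block, the top of that bus's parent block, and so on. Each bus has at most $D$ ancestors.

### C. Multiscale Cells

Let $2^J$ be the least power of two that is at least $2n$, and set
$$M=\left\lceil\frac{24K_0\Lambda DJ}{\lambda\delta}\right\rceil=O(\log n).$$
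Translate the drawing of each block into $[0,n)^2$. Then add $(\zeta,\zeta)$, for a common *shift* $\zeta\in\{0,\dots,2^{J-1}-1\}$. All positions now lie in $[0,2^J)^2$.

Let $\Gamma_r$ be the set of points with a coordinate in $2^r\mathbb Z$. Define the *resolution*
$$\rho(x)=\max\Big\{1,\ \max_{0\le r<J}\big(2^r/M-\operatorname{dist}(x,\Gamma_r)\big)\Big\}.$$
This function is $1$-Lipschitz and is at least $2^r/M$ on $\Gamma_r$. Within a block we write $\rho_i=\rho(x_i)$. The resolutions of adjacent buses differ by a factor of at most two.

A bus is *exposed* if $\rho_i>1$ in some block containing it. It is *coarse* if one of its ancestors is exposed, and *fine* otherwise.

**Lemma 3.** *Each bus is coarse for at most a fraction $q=\lambda\delta/(2K_0)$ of the shifts.*

A block is *active* if it is trivial or its top is fine. The *anchor* $\pi(j)$ of a coarse bus $j$ is its exposed ancestor nearest the root. The definitions give three facts.

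- Every block containing a fine bus is active.
- An anchor lies in exactly one active block, its parent block. Other coarse buses lie in none.
- All buses of an inactive block are coarse and have the same anchor.

In each active block, greedily choose a maximal set $Y$ of buses with $|x_y-x_{y'}|>\min(\rho_y,\rho_{y'})/4$ for distinct $y,y'\in Y$. We call its elements *cells*, and regard cells of different blocks as distinct. For a bus $i$ of the block, put
$$\tau_y(i)=\max\Big\{0,\ 1-\frac{2|x_i-x_y|}{\rho_y}\Big\},\qquad \chi_y(i)=\frac{\tau_y(i)}{\sum_{y'\in Y}\tau_{y'}(i)}.$$
Let $W_y=\{i:\tau_y(i)>0\}$. Let $W_y^+$ consist of $W_y$ and its neighbors in the block.

**Lemma 4.** *The weights $\chi_y$ are well defined, and each bus of the block lies in at most $K_0$ of the sets $W_y$. Every line $ij$ of the block satisfies*
$$\sum_y|\chi_y(i)-\chi_y(j)|\le K_0/\rho_j .$$
*Every $j\in W_y^+$ satisfies $|x_j-x_y|\le2\rho_y$ and $\rho_j\ge\rho_y/4$.*

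### D. Angle Sketches

Fix an active block. Let $Z_i$ be the half-open dyadic square that contains $x_i$ and has side in $(\gamma\rho_i/2,\gamma\rho_i]$. Give a *digit* to each dyadic square $Z\subseteq[0,2^J)^2$ that contains some $Z_i$. A digit is a vector $\xi_Z\in\mathbb Z^T$ with $|\xi_Z|\le3(\Lambda^2+1)$. The digits define the *sketch*
$$z_i=\sum_{Z\supseteq Z_i}\operatorname{side}(Z)\,\xi_Z .$$

**Lemma 5.** *Suppose $\theta$ satisfies the line limits of the block. After adding a constant to $\theta$, there are digits such that $|\theta_i-z_i|\le\eta\rho_i$ at every bus of the block.*

The sketch is accurate at fine buses and rough near long quadtree boundaries. This lets us describe the angles along such a boundary with few digits.

## IV. Placement Algorithm for Grids with Bounded Detour

For each offset and shift we define a finite *sketch problem*. Its variables are the digits of all active blocks and one bit for each fine bus. It has one *term* for each fine bus and one for each cell. Given the variables, a term is either infeasible or returns a battery count and a reward.

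**Term of a fine bus $i$.** Let $\hat p_i=\sum_jw_{ij}(z_i-z_j)$, where each difference uses the sketch of the block containing line $ij$. Maximize $c\cdot u_i$ subject to
$$u_i\in U_i,\qquad \hat p_i-u_i\in\alpha'Q_i,\qquad u_i=0\ \text{ if the bit of $i$ is }0. \tag{1}$$
The count is the bit, and the reward is the maximum.

**Term of a cell $y$.** Let $C_y$ be the set of coarse buses whose anchor is in $W_y$. All their neighbors lie in $W_y^+\cup C_y$. Put $\mu_j=1/k+a_j/A$. Solve the following linear program, whose angle variables $\theta^y$ are indexed by $W_y^+\cup C_y$:
$$
\begin{aligned}
\min\quad&\textstyle\sum_{j\in C_y}\mu_j\sigma_j\\
\text{s.t.}\quad&|\theta^y_j-z_j|\le\eta\rho_j, && j\in W_y^+,\\
&|\theta^y_i-\theta^y_j|\le\alpha\ell_{ij}, && \text{lines }ij\text{ within }W_y^+\cup C_y,\\
&u^y_j\in U_j,\quad (B\theta^y)_j-u^y_j\in\alpha Q_j, && j\in C_y,\\
&0\le\sigma_j\le1,\quad (B\theta^y)_j\in(\alpha+\Lambda\sigma_j)Q_j, && j\in C_y .
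\end{aligned}\tag{2}
$$
If it is feasible, choose an optimum by a fixed rule. Let $S_y=\{j:\sigma_j>\lambda\}$, and reset $u^y_j=0$ for $j\notin S_y$. Since $\alpha+\Lambda\lambda=\alpha'$, we then have
$$(B\theta^y)_j-u^y_j\in\alpha'Q_j\qquad\text{for all }j\in C_y. \tag{3}$$
The count is $|S_y|$, and the reward is $-Ka(S_y)$.

The sketch problem maximizes the total reward, subject to every term being feasible and the total count being at most $k$.

A cell certifies that the rough angles in its window can be realized, possibly with a few extra batteries. Overlapping cells may realize them differently. The next lemma reconciles them without violating any limit.

**Lemma 6 (Gluing).** *Every feasible solution of the sketch problem yields a plan with at most $k$ batteries whose saving is at least the total reward.*

*Proof.* On an active block set $\theta_i=\sum_y\chi_y(i)\theta^y_i$. On an inactive block set $\theta_j=\sum_y\chi_y(\pi(j))\theta^y_j$, using the cells of the anchor's parent block. At a fine bus take $u_i$ from (1). At a coarse bus take
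$$u_j=\sum_y\chi_y(\pi(j))u^y_j\in U_j .$$

On a line of an inactive block both ends have the same weights. The angle difference there is exactly the weighted average of the local differences.

On a line $ij$ of an active block, the weights at each end sum to one. Hence
$$\theta_i-\theta_j=\sum_y\chi_y(i)(\theta^y_i-\theta^y_j)+\sum_y\big(\chi_y(i)-\chi_y(j)\big)(\theta^y_j-z_j). \tag{4}$$
Every cell that contributes to (4) has $i,j\in W_y^+$. By Lemma 4 and (2), the second sum has norm at most
$$(K_0/\rho_j)\cdot\eta\rho_j=\lambda .$$
The resolution cancels, so this error is small however rough the sketch is. All line limits hold, since $\alpha\ell_{ij}+\lambda\le\ell_{ij}$.

At a coarse bus $i$, average (3) with the weights $\chi_y(\pi(i))$. By (4) and the perturbation rule,
$$(B\theta)_i-u_i\in(\alpha'+\Lambda\lambda)Q_i=Q_i .$$

On every active block, convexity gives $|\theta_j-z_j|\le\eta\rho_j$. A fine bus $i$ has $\rho_i=1$, and its neighbors have $\rho_j\le2$. Its angle differences are therefore within $3\eta\le\lambda$ of those of the sketch. By (1) and the perturbation rule, $(B\theta)_i-u_i\in Q_i$.

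Finally, a coarse bus has a battery only if it lies in some $S_y$, and then $c\cdot u_j\ge-Ka_j$. This gives the bounds on the count and the saving. ∎

**Lemma 7.** *For some offset and shift, the sketch problem has a feasible solution with reward at least $(1-5\varepsilon)\mathrm{OPT}$.*

**Lemma 8.** *The sketch problem can be solved exactly in polynomial time.*

The reason for Lemma 8 is that only $O(\log n)$ digits are shared between the inside and the outside of any quadtree square.

**Algorithm 1: Multiscale Battery Placement**

1. Compute the values $a_i$. If $A=0$, return the plan $\theta=0$, $u=0$.
2. For every offset $o$ and shift $\zeta$, solve the sketch problem by Lemma 8.
3. Convert each solution into a plan by Lemma 6.
4. Return the best of these plans.

There are $O(n)$ pairs $(o,\zeta)$. Lemmas 6–8 therefore prove Theorem 1.

The method also handles bus-dependent prices if the error is measured against the total cost.

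**Theorem 2.** *Fix $T$, $\Lambda$ and $\varepsilon>0$. Suppose Assumptions 1 and 2 hold and bus $i$ has its own price vector $c_i\in[1,\Lambda]^T$. In polynomial time one can find a plan with at most $k$ batteries whose cost $\sum_ic_i\cdot g_i$ is at most $1+\varepsilon$ times the minimum over such plans.*

## V. Limits of Approximation

Both results in this section use two periods, the common price vector $c=(1,2)$, unit susceptances and batteries with infinite ratings.

**Theorem 3.** *For some constant $\Lambda$, computing $\mathrm{OPT}$ under Assumptions 1 and 2 is NP-hard. Unless P = NP, this problem has no approximation scheme whose running time is polynomial in both the input size and $1/\varepsilon$.*

One might expect Assumption 2 to matter only because it provides small separators. The next theorem shows otherwise.

**Theorem 4.** *There is $\varepsilon_0>0$ such that approximating $\mathrm{OPT}$ within a factor $1-\varepsilon_0$ is NP-hard on instances with all of the following properties.*

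1. *Assumption 1 holds with $\Lambda=10$.*
2. *All line capacities, demands and generation capacities are integers between $1$ and $200$.*
3. *Every subgraph with $\nu$ vertices becomes planar after deleting at most $\sqrt\nu$ vertices.*

By the planar separator theorem, every subgraph of these networks has a balanced separator of size $O(\sqrt\nu)$. Such separators yield approximation schemes for problems like maximum independent set [8].

The proof builds a mesh with two good battery patterns that tilt the angles in opposite directions. With two periods, the patterns cannot be mixed without losing a constant fraction of the saving. The whole mesh thus acts as a rigid rod in angle space. A few lines that connect such rods can encode graph coloring.

## VI. Conclusion

With a fixed horizon and bounded local parameters, any number of batteries can be placed almost optimally in a grid whose blocks have bounded detour. The algorithm carries a rough description of the angles across each cut and restores exact feasibility with a few spare batteries. Small separators alone do not give this result unless P = NP.

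The result concerns complexity and is not yet a practical method. In our analysis, the exponent of the running time grows doubly exponentially in $1/\varepsilon$. We do not settle planar grids with unbounded detour, horizons that are part of the input, or grids without local reserves.

## Appendix

### A. Proof of Lemma 1

Taking $\theta=0$ gives $\mathrm{OPT}\ge A$. In any plan write $p=(B\theta)_i$, so that $|p|\le F_i$. Then
$$-u_i=(p-u_i)-p\in(1+\Lambda)Q_i .$$
Hence $c\cdot u_i\le(1+\Lambda)a_i\le Ka_i$. Summing over the batteries gives $\mathrm{OPT}\le(1+\Lambda)A$.

For the lower bound on $c\cdot u_i$, view the state of charge as a flow on the directed cycle of periods. Decompose it into a circulation and paths from charging periods to discharging periods. For each $t$, mark a total amount $\min(|u_{it}|,F_i)$ on the paths with an endpoint at $t$. On each path, keep the larger of the amounts marked by its two ends.

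The retained flow defines $u'\in U_i$ with the same signs as $u_i$ and with
$$\min(|u_{it}|,F_i)\le|u'_t|\le\min(|u_{it}|,TF_i).$$
For each $t$, either $u'_t=u_{it}$, or $p_t-u'_t$ lies between $0$ and $p_t-u_{it}$. So $u'$ can replace $u_i$ in the plan.

Moreover $-u'/K\in U_i$ and $u'/K\in Q_i$, which gives $c\cdot u'\ge-Ka_i$. If the plan is optimal, then $c\cdot u_i\ge c\cdot u'$. ∎

### B. Proof of Lemma 2

Set
$$\kappa=\frac{\varepsilon}{4\Lambda^2},\quad R=\lceil e^{1/\kappa}\rceil,\quad b_0=\Lambda^{2R+1},\quad \delta=\frac{\varepsilon}{Kb_0},\quad D=\Big\lceil\frac3{\kappa\varepsilon}\Big\rceil .$$
Multiply an optimal plan by $1-\varepsilon$ to get a $(1-\varepsilon)$-plan $(\theta,u)$. Let $S$ be a set of exactly $k$ buses that contains its batteries.

*Removing batteries.* For $b\in S$, put $r_i=\operatorname{dist}_G(b,i)$ and $\varphi_i=\min\{1,\kappa\ln(1+r_i)\}$. Define
$$\theta'_i=\theta_b+\varphi_i(\theta_i-\theta_b),\qquad u'_i=\varphi_iu_i .$$
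This removes the battery at $b$ and leaves $\theta_i,u_i$ unchanged when $r_i\ge R-1$. On a line $ij$,
$$\theta'_i-\theta'_j=\varphi_i(\theta_i-\theta_j)+(\varphi_i-\varphi_j)(\theta_j-\theta_b).$$
Here $|\varphi_i-\varphi_j|\le\kappa/\max(r_i,r_j)$ and $|\theta_j-\theta_b|\le\Lambda r_j$. The last term therefore has norm at most $\kappa\Lambda$. By the perturbation rule we obtain a $(1-3\varepsilon/4)$-plan. The same holds if we perform the operation at several centers more than $2R$ apart, because each constraint is affected by at most one center.

A ball of radius $2R$ has at most $b_0$ buses. So $S$ contains at least $k/b_0$ centers that are pairwise more than $2R$ apart. Their balls of radius $R$ are disjoint. Use the $\lfloor\delta k\rfloor$ centers for which $a(S\cap\text{ball})$ is smallest. Since $a(S)\le A$, the saving falls by at most $K\delta b_0A=\varepsilon A$. It remains at least $(1-2\varepsilon)\mathrm{OPT}$.

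*Cutting the block tree.* Let $\psi(h)=\min\{1,\kappa\operatorname{dist}(h,o+D\mathbb Z)\}$. Multiply the angle differences in each block of depth $h$ by $\psi(h)$. Also multiply $u_i$ by $\psi(h)$ at each bus of depth $h$.

The lines at such a bus lie in blocks of depth $h$ or $h+1$. Their new angle differences are therefore within $\kappa\Lambda$ of $\psi(h)$ times the old ones. The result is an $\alpha$-plan with no flow on the lines deleted in $G_o$.

The average of $\psi(h)$ over the offsets does not depend on $h$, and it is at least $1-3/(\kappa D)\ge1-\varepsilon$. Some offset thus has saving at least $(1-\varepsilon)(1-2\varepsilon)\mathrm{OPT}\ge(1-3\varepsilon)\mathrm{OPT}$. ∎

### C. Proofs of Lemmas 3–5

*Lemma 3.* Suppose $\rho_i>1$. Then for some $r<J$ with $2^r>M$, a coordinate of $x_i$ is within $2^r/M$ of $2^r\mathbb Z$. The shift is uniform modulo $2^r$. For each coordinate, at most $2\cdot2^r/M+1\le3\cdot2^r/M$ residues have this effect. So $\rho_i>1$ for at most a fraction $6J/M$ of the shifts.

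A bus has at most $D$ ancestors, and each lies in at most $2\Lambda$ blocks. The fraction of shifts for which it is coarse is thus at most $12\Lambda DJ/M\le q$. ∎

*Lemma 4.* By maximality, every bus $i$ of the block has a cell $y$ with $|x_i-x_y|\le\rho_y/4$. Thus $\sum_y\tau_y(i)\ge1/2$.

If $i\in W_y$, then $|x_i-x_y|<\rho_y/2$, and so $2\rho_i/3<\rho_y<2\rho_i$. These cells lie within distance $\rho_i$ of $x_i$ and are more than $\rho_i/6$ apart. There are at most $144$ of them.

For a line $ij$, at most $288$ cells have $\tau_y(i)+\tau_y(j)>0$. Each has $\rho_y\ge\rho_j/3$, so $|\tau_y(i)-\tau_y(j)|\le6/\rho_j$. Normalizing two nonnegative vectors with sums at least $1/2$ multiplies their $\ell_1$ distance by at most $4$. The stated bound follows from $4\cdot288\cdot6<K_0$.

Finally, $j\in W_y^+$ equals or is adjacent to some $i\in W_y$. Hence $|x_j-x_y|\le\rho_y/2+1\le2\rho_y$ and $\rho_j\ge\rho_i/2\ge\rho_y/4$. ∎

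*Lemma 5.* The assumptions give $|\theta_i-\theta_j|\le\Lambda^2|x_i-x_j|$ throughout the block. Normalize $\theta$ to vanish at one bus. For each square $Z$ carrying a digit, choose a bus in $Z$. Round its angle down, coordinatewise, to a multiple of $\operatorname{side}(Z)$, and call the result $v_Z$. Every bus $i$ in $Z$ then satisfies
$$|\theta_i-v_Z|\le(\Lambda^2+1)\operatorname{side}(Z).$$

Set $\xi_Z=(v_Z-v_{Z'})/\operatorname{side}(Z)$, where $Z'$ is the parent square. For the root square, take $v_{Z'}=0$. These are integer vectors of norm at most $3(\Lambda^2+1)$. The sum defining $z_i$ telescopes to $v_{Z_i}$, so
$$|\theta_i-z_i|\le(\Lambda^2+1)\gamma\rho_i=\eta\rho_i .\qquad ∎$$

### D. Proof of Lemma 7

Take the offset and the reference plan from Lemma 2, and let $S$ be its set of batteries. Then $\mu(S)\le2$. By Lemma 3, there is a shift for which the set $S_c$ of coarse buses in $S$ satisfies $\mu(S_c)\le2q$.

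Choose the digits by Lemma 5. Set the bit of a fine bus to $1$ exactly when it lies in $S$.

At a fine bus, the reference angle differences are within $3\eta\le\lambda$ of those of the sketch. The reference vector $u_i$ therefore satisfies (1).

For a cell $y$, restrict the reference plan to its variables and add the block's normalizing constant to the angles. Set $\sigma_j=1$ on $S$ and $\sigma_j=0$ elsewhere. This is feasible in (2), because $(B\theta)_j\in\Lambda Q_j$ at every bus. The optimum of (2) is thus at most $\mu(S\cap C_y)$, and so $\mu(S_y)\le\mu(S\cap C_y)/\lambda$.

Each coarse bus belongs to at most $K_0$ of the sets $C_y$. Therefore
$$\sum_y\mu(S_y)\le\frac{2K_0q}{\lambda}=\delta .$$
It follows that $\sum_ya(S_y)\le\delta A$. It also follows that the integer $\sum_y|S_y|$ is at most $\lfloor\delta k\rfloor$, so the total count is at most $k$.

Since $a(S_c)\le2qA\le\delta A$, the total reward is at least
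$$(1-3\varepsilon)\mathrm{OPT}-2K\delta A\ge(1-5\varepsilon)\mathrm{OPT}.\qquad ∎$$

### E. Proof of Lemma 8

Locate the term of a cell $y$ at $x_y$. Locate the term of a fine bus $i$ at $x_i$ in every block containing $i$.

A term located at $x$ uses $z_j$ only if $|x_j-x|\le2\rho(x)$ and $\rho_j\ge\rho(x)/4$. For cells this is Lemma 4, and for fine buses it is immediate. So if the term reads the digit of a square $Z$ of side $s$, then
$$\rho(x)\le8s/\gamma,\qquad\operatorname{dist}(x,Z)\le16s/\gamma. \tag{5}$$
All sides lie between $\gamma/2$ and $2^J$, and (5) allows $O(1)$ squares of each side. Each term therefore reads $O(\log n)$ digits. A digit has $O(1)$ possible values, so all terms can be tabulated by solving polynomially many linear programs.

*Digits shared across a boundary.* Let $X$ be a dyadic square of side $2^r$, with $0\le r<J$. Suppose the digit of $Z$ is read by terms located at $x\in X$ and $x'\notin X$. By (5), $|x-x'|\le33s/\gamma$. The segment from $x$ to $x'$ contains a point $x''\in\partial X\subseteq\Gamma_r$. Hence
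$$2^r/M\le\rho(x'')\le41s/\gamma,\qquad\operatorname{dist}(Z,\partial X)\le49s/\gamma .$$
For a given $s$, there are $O(1+2^r/s)$ such squares. Summing over dyadic sides $s\ge\gamma2^r/(41M)$ shows that only $O(M+\log n)=O(\log n)$ digits are shared across $\partial X$.

*A tree decomposition.* For each active block, form the quadtree of $[0,2^J)^2$ down to unit squares. Put each digit in every bag of the smallest subtree that joins the leaves where it is read.

A unit square contains $O(1)$ buses, so a leaf bag has $O(\log n)$ digits. A digit in an internal bag is shared across the boundary of one of the four children. Internal bags therefore also have $O(\log n)$ digits.

For each fine bus, add a node whose bag holds its bit and all digits its term reads. Join this node to the leaf containing the bus in each of its blocks. The incidence graph of buses and blocks is a forest, so the resulting graph is a forest. The bags containing any given variable form a connected subtree, and the variables of each term lie in one bag.

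We have obtained a tree decomposition of width $O(\log n)$ over domains of constant size. Assign each term to one bag containing its variables. Dynamic programming stores the best reward in each subtree, for every assignment of its top bag and every count in $\{0,\dots,k\}$. There are polynomially many such states. Children and components are combined by maximizing over the ways to split the count. ∎

### F. Proof of Theorem 2

Redefine $a_i=\sum_td_{it}$, $A=\sum_ia_i$ and $K=2\Lambda^2$, and use the original sets $U_i$. Total generation equals total demand, so every plan costs at least $A$. Since $\sum_tu_{it}=0$ and $TF_i\le\Lambda a_i$, every plan also satisfies
$$0\le c_i\cdot g_i\le\Lambda(a_i+TF_i)\le Ka_i. \tag{6}$$

Apply the construction of Appendix B to a minimum-cost plan, now choosing the centers by the smallest $a(\text{ball})$.

- The initial scaling adds at most $\varepsilon\Lambda A$ to the cost.
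- Removing batteries changes generation only in the chosen balls. By (6), it adds at most $\varepsilon A$.
- Cutting the block tree changes a given $g_i$ for at most a fraction $2\varepsilon$ of the offsets. For some offset it adds at most $2\varepsilon KA$.

In the sketch problem, give cells reward $0$. Give a fine bus the reward $-c_i\cdot(d_i+\hat p_i-u_i)$, maximized subject to (1). For both the reference plan and the glued plan, this expression differs from minus the true cost at $i$ by at most $\Lambda T\lambda F_i\le\varepsilon\Lambda a_i$.

Let $S$ be the set of reference batteries and $C$ the set of coarse buses. By Lemma 3, some shift has
$$|S\cap C|/k+a(C)/A\le2q .$$
Then $\mu(S\cap C)\le2q$, so the feasibility and counting argument of Appendix D applies. By (6), the coarse buses cost at most $2qKA\le\varepsilon A$ in the glued plan.

The feasibility part of Lemma 6 and all of Lemma 8 are unchanged. The total excess cost is at most an absolute constant times $\varepsilon\Lambda^2A$. Rescaling $\varepsilon$ completes the proof. ∎

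### G. Proof of Theorem 3

In both hardness proofs we set $d_{it}=b_{it}$ and $\tilde g_{it}=2b_{it}$. Write $u_i=(-y_i,y_i)$, $\phi_1=-\theta_{\cdot1}$ and $\phi_2=\theta_{\cdot2}$. The saving is $\sum_iy_i$, and the bus constraints become
$$|(B\phi_t)_i-y_i|\le b_{it},\qquad t=1,2. \tag{7}$$

Independent set is NP-hard on graphs of maximum degree three [16]. Subdividing an edge twice raises the independence number by exactly one.

Draw such a graph orthogonally, with crossings allowed, in a square of polynomial side. Enlarge the drawing by a constant factor and subdivide each edge an even number of times. We obtain a graph $G_0$ whose vertices are distinct points of $\frac18\mathbb Z^2\setminus\mathbb Z^2$ and whose edges have length at most $1$. Add the integer lattice of the square, and join each vertex of $G_0$ to a nearest lattice point.

Give every line unit capacity and susceptance. Set $b_{it}=200-\deg(i)$ on $G_0$ and $b_{it}=199-\deg(i)$ on the lattice. Degrees are at most $85$, and Assumptions 1 and 2 hold with an absolute constant $\Lambda$.

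By (7), a battery saves at most $200$ on $G_0$ and at most $199$ on the lattice. Two adjacent batteries save at most $398$ together, because their flows on the shared line cancel.

If $G_0$ has an independent set $S$ of size $k$, then taking $\phi_1=\phi_2$ to be the indicator of $S$ gives saving $200k$. Otherwise $\mathrm{OPT}\le200k-1$. Accuracy $\varepsilon=1/(400k)$ distinguishes the two cases. ∎

### H. Proof of Theorem 4

Constants in $O(\cdot)$ are absolute in this proof. We use two published results.

**Gap coloring** [15]. There is $\beta_0>0$ for which it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\beta_0$ of the edges monochromatic.

**Two-well rigidity** [12]; see also [13]. Let $\Psi_\nu:[0,1]^2\to\mathbb R^2$ be uniformly Lipschitz maps. Suppose $\operatorname{dist}(\nabla\Psi_\nu,\{A_1,A_2\})\to0$ in measure, where $A_1-A_2$ has rank two. Then a subsequence of $\nabla\Psi_\nu$ converges in measure to $A_1$ or to $A_2$.

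Applying rigidity to $\pm I$ gives a constant $\beta>0$ with the following property. Suppose a Lipschitz map $\Psi$ has partial derivatives bounded by $9$, and $\nabla\Psi$ is entrywise within $\beta$ of $\{I,-I\}$ outside a set of measure $\beta$. Then for one sign $\sigma$,
$$|\Psi(x)-\Psi(0)-\sigma x|\le1/200\qquad\text{for all }x. \tag{8}$$
Indeed, by the Arzelà–Ascoli theorem, a sequence of counterexamples with $\beta\to0$ and $\Psi(0)=0$ would have a subsequence converging uniformly to $x$ or to $-x$.

**Step 1: Plates.** Let the coloring instance have $m$ edges and no isolated vertices. The constant $\varepsilon_0$ is chosen at the end. Let $L$ be the least even integer that is at least $\max(2000m,1/\varepsilon_0)$.

A *plate* starts from the square lattice on $\{0,\dots,3L+1\}^2$. A lattice bus $i=(i_1,i_2)$ is even or odd according to $i_1+i_2$. For $t=1,2$ put
$$v_t(i)=i_t+4\cdot\mathbf 1[i\text{ even}].$$
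For a lattice edge $e=ij$ with $i$ even, let $h_t(e)=v_t(i)-v_t(j)\in\{3,4,5\}$.

Give the line $ij$ capacity $5$. Add a *bypass bus* $s_e$, joined to $i$ by a line of capacity $4$ and to $j$ by a line of capacity $1$. Set $b_{s_et}=h_t(e)-2$.

If $s_e$ has no battery, then (7) and the line limits give
$$|\phi_t(s_e)-\phi_t(j)|\le1,\quad|\phi_t(i)-\phi_t(s_e)|\le h_t(e)-1,\quad|\phi_t(i)-\phi_t(j)|\le h_t(e). \tag{9}$$
All three bounds can be attained together, in either direction. Through this triangle, bus $i$ can therefore export at most $2h_t(e)-1$, and bus $j$ at most $h_t(e)+1$.

For a lattice bus $i$, let $X_{it}\le36$ be the sum of these export bounds over its lattice edges. Set $b_{it}=100-X_{it}$.

A plate of *span* $r\in\{1,3\}$ has the two *terminals* $(0,0)$ and $(rL,0)$.

**Step 2: The network.** We use abstract *joints*: one joint $O$, and one joint $J_a$ for each vertex $a$ of the coloring instance. For each edge $ab$, add three chains of two plates, each with its own middle joint:

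- a chain from $O$ to $J_a$ with spans $1,1$;
- a chain from $O$ to $J_b$ with spans $1,1$;
- a chain from $J_a$ to $J_b$ with spans $3,1$.

Connect the terminals assigned to each joint by a path of *tie lines* of capacity $1$. There are $6m$ plates and at most $12m$ ties. Let $k$ be half the number of lattice buses. Properties 1 and 2 hold by inspection.

For property 3, take a subgraph with $\nu$ vertices. Call a plate *crossed* if the subgraph contains a path inside it between its terminals. Such a path has at least $L$ vertices. So at most $\min(6m,\nu/L)\le\sqrt\nu$ plates are crossed. Delete one terminal from each crossed plate. No remaining cycle uses a tie, and every plate is planar. The remaining graph is therefore planar.

**Step 3: A coloring gives saving $100k$.** On a plate, choose a sign $\sigma$ and set $\phi_t=\sigma v_t+\text{const}$. Choose the bypass angles to attain (9). Put batteries on the even buses if $\sigma=1$, and on the odd buses otherwise.

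Every battery exports $X_{it}$, so $y_i=100$ satisfies (7). The other buses satisfy (7) with $y_i=0$. Between the terminals, $\phi_1$ changes by $\sigma rL$ and $\phi_2$ does not change.

Given a proper coloring, place $O$ at $0$ and place $J_a$ at $-2L$, $0$ or $2L$ according to its color. These positions have the form $\pm L\pm L$, and their nonzero differences have the form $\pm3L\pm L$. We can thus choose the signs and constants so that all terminals of each joint have equal angles. The ties carry no flow, and the saving is $100k$.

**Step 4: Near-optimal plans have few defects.** Consider a plan with at most $k$ batteries and saving at least $(1-\varepsilon_0)100k$. Let $S_0$ be its lattice batteries and $S_1$ its bypass batteries. Call a lattice edge *spoiled* if its bypass is in $S_1$.

For an unspoiled edge $e=ij$ and an endpoint $i\in S_0$ of either parity, define the *deficit* in period $t$ as
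$$h_t(e)-\big(\phi_t(i)-\phi_t(j)\big).$$
It is nonnegative by (9). Let $\Delta$ be the sum of all deficits.

A bypass battery saves at most $8$. A spoiled edge raises the export of each endpoint above its bound by at most $9$. A tie raises the export of each endpoint by at most $1$. Average (7) over the two periods and sum over the batteries. This gives
$$\sum_iy_i\le100|S_0|+26|S_1|+24m-\Delta/2 .$$
Since $|S_1|\le k-|S_0|$ and $24m\le\varepsilon_0k$, each of $k-|S_0|$, $|S_1|$ and $\Delta$ is $O(\varepsilon_0k)$.

Let $n_j$ be the number of lattice edges with exactly $j$ endpoints in $S_0$. An unspoiled edge with two such endpoints contributes at least $12$ to $\Delta$. Hence $n_2=O(\varepsilon_0k)$. Counting edges and degrees gives
$$n_0+n_1+n_2\le4k,\qquad n_1+2n_2\ge4|S_0|-O(k/L).$$
It follows that $n_0=O(\varepsilon_0k)$ as well.

Call an edge *good* if it is unspoiled, has exactly one endpoint in $S_0$, and has both deficits at most $\sqrt{\varepsilon_0}$. All but $O(\sqrt{\varepsilon_0}\,k)$ lattice edges are good.

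**Step 5: Most plates are rigid.** Set $\sigma(i)=1$ at even buses in $S_0$ and at odd buses outside $S_0$. Set $\sigma(i)=-1$ at the other lattice buses. Define
$$\psi_t(i)=\phi_t(i)-4\sigma(i)\,\mathbf 1[i\text{ even}].$$
Across every lattice edge, $\psi_t$ changes by at most $9$. Across a good edge $ij$ we have $\sigma(i)=\sigma(j)$ and
$$|\psi_t(i)-\psi_t(j)-\sigma(i)(i_t-j_t)|\le\sqrt{\varepsilon_0}.$$

Cut each lattice square by a diagonal and interpolate $(\psi_1,\psi_2)$ affinely. Divide both the domain and the values by $3L+1$ to obtain a map $\Psi$ on the unit square. Its partial derivatives are bounded by $9$. On a triangle with two good legs, $\nabla\Psi$ is within $\sqrt{\varepsilon_0}$ of $I$ or of $-I$.

Take $\sqrt{\varepsilon_0}\le\beta$. By Markov's inequality, (8) holds on all but $O(m\sqrt{\varepsilon_0}/\beta)$ plates. Call the plates on which it holds *rigid*. On a rigid plate of span $r$, the difference of $\phi_1$ between the terminals is within
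$$(3L+1)/200+8\le L/50$$
of $rL$ or $-rL$.

**Step 6: Recovering a coloring.** Define the position of a joint as $\phi_1/L$ at one of its terminals, normalized so that $O$ is at $0$. Angles within a joint differ by at most $12m\le L/100$. The positions of the two joints of a rigid plate therefore differ by $\pm r$, up to an error of $0.04$.

Color each vertex $a$ by a point of $\{-2,0,2\}$ nearest the position of $J_a$. Suppose all six plates of an edge $ab$ are rigid. Then $J_a$ and $J_b$ are each within $0.08$ of their colors, and they are at least $1.92$ apart. Their colors are different.

The fraction of monochromatic edges is thus $O(\sqrt{\varepsilon_0}/\beta)$. For a sufficiently small constant $\varepsilon_0$ this is less than $\beta_0$. So 3-colorable instances have $\mathrm{OPT}\ge100k$, while the other instances of gap coloring have $\mathrm{OPT}<(1-\varepsilon_0)100k$. The network has polynomial size, which completes the proof. ∎
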